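# Friction as Restart: A Short Proof of Acceleration under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Arora, Braverman and Zhao showed that the critically damped oscillator behind Nesterov's method converges at an accelerated linear rate on convex functions with quadratic growth. We prove this, with the same exponent, from one use of the chain rule and two tangent-line inequalities. The argument measures the distance from the particle's *stopping point* to the solution set and uses the convexity of the squared distance. It needs neither a unique minimizer nor a regular solution set. An equally short version proves the rate for the iterates of the algorithm.

## 1 Introduction

Consider minimizing a convex differentiable function $f:\mathbb R^d\to\mathbb R$, normalized so that $\min f=0$. Nesterov's accelerated gradient (NAG) algorithm starts from $x_{-1}=x_0$ and iterates

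$$
y_k=x_k+\alpha(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\eta\nabla f(y_k). \tag{1}
$$

Yang et al. (2016) model it by a particle with mass $m$ and damping coefficient $c$:

$$
m\ddot X+c\dot X+\nabla f(X)=0. \tag{2}
$$

Their only numbered theorem is the Lyapunov principle, which amounts to bounding a nonincreasing function by its initial value. We take their main theorem to be its principal application, in their Section 3.2. Let $f$ be convex and $L$-smooth, and let it satisfy the quadratic growth (QG) or Polyak–Łojasiewicz (PŁ) condition with constant $\mu$. Then critical damping, $c=2\sqrt{m\mu}$, gives

$$
f(X(t))\le C\exp\Big(-\frac{ct}{5m}\Big)
\qquad\text{and}\qquad
f(x_k)\le C\exp\Big(-\frac25\sqrt{\frac\mu L}\,k\Big). \tag{3}
$$

Their proof of the first bound expands a modified kinetic energy and matches the resulting cross terms. It assumes a unique minimizer, which PŁ does not guarantee. The second bound is obtained formally, by replacing time with a rescaled iteration count.

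Restarting is another route to rates of this order (Necoara et al., 2019; Fercoq and Qu, 2017), but it changes the algorithm. For a unique minimizer, Aujol et al. (2023) and Wang and Peypouquet (2025) obtain larger exponents than (3). They add a negative term to the energy and must then recover its positivity. We do not reprove those larger exponents.

The closest work is Aujol et al. (2024), who prove accelerated rates for both (1) and (2) without uniqueness. They replace the minimizer by the projection of the current position onto the solution set, so the motion of this projection has to be controlled.

**Contribution (I): a shorter proof for the oscillator.** The derivative of our energy consists of two terms, each the linearization of a convex function. There is no square to expand and no projection to differentiate.

**Contribution (II): the same proof for the algorithm.** A single chain of inequalities gives the second bound in (3), for every condition number and every solution set. It never compares two projections.

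| | ODE | Iterates | Several minimizers | Main step |
|---|---|---|---|---|
| Yang et al. | yes | formally | no | expand and match cross terms |
| Aujol et al. (2023); Wang and Peypouquet | yes | modified schemes | no | expand, then recover positivity |
| Aujol et al. (2024) | yes | yes | yes | control a moving projection |
| This paper | yes | yes | yes | convexity of two functions |

*Table 1: Proofs of accelerated rates under QG.*

Several ingredients are borrowed. When the minimizer is unique, our energy and parameter condition are those of Yang et al. in other coordinates, and the saving lies in their verification. The auxiliary point $Z$ below is standard (Krichene et al., 2015; Wilson et al., 2016). So is comparing a gradient step with a convex combination of the iterate and a minimizer (Tseng, 2008; Beck and Teboulle, 2009). Fercoq and Qu (2017) exploit convexity of the solution set in their analysis of restarts. What we add is to measure $Z$ against *its own* nearest minimizer, so that convexity alone controls the friction.

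Throughout, $S=\arg\min f$ is nonempty, $P$ is the Euclidean projection onto $S$, and

$$
u(x)=\tfrac12\operatorname{dist}(x,S)^2 .
$$

**Assumption 1 (convexity and $\mu$-QG).** The function $f$ is convex, and $f\ge\mu u$ for some $\mu>0$.

This includes the QG condition of Yang et al., in which $S$ is a point. It also includes every convex $\mu$-PŁ function, with the same $\mu$ (Appendix A.3).

**Assumption 2 ($L$-smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, with $L\ge\mu$.

We use two textbook facts, both proved in Appendix A.

- **(F1)** The function $u$ is convex and differentiable, with $\nabla u(z)=z-Pz$.
- **(F2)** If $f$ is convex and $L$-smooth, $0<\eta\le1/L$, and $x^+=y-\eta\nabla f(y)$, then for every $w$,
$$f(x^+)+\tfrac1{2\eta}\|x^+-w\|^2\le f(w)+\tfrac1{2\eta}\|y-w\|^2 .$$

## 2 From the Oscillator to Its Stopping Point

### 2.1 A Physical System: Splitting the Friction

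Write the friction rate as $c/m=b+r$ with $b,r>0$, and set

$$
Z=X+\dot X/b,\qquad K=mb^2 .
$$

A free particle with friction rate $b$ would coast to rest at $Z$, so we call $Z$ the stopping point. In these variables, (2) reads

$$
\dot X=b(Z-X),\qquad \dot Z=r(X-Z)-\frac bK\nabla f(X). \tag{4}
$$

### 2.2 A Sufficient Condition for Energy Decay

Tie the stopping point to the set $S$ with a spring of stiffness $K$. The total energy is

$$
\mathcal E(x,z)=f(x)+Ku(z).
$$

Since $u\le f/\mu$, the condition

$$
r\,(1+K/\mu)\le b \tag{5}
$$

gives $rKu(x)\le(b-r)f(x)$. Equivalently, for all $x$ and $z$,

$$
-bf(x)+rK\big(u(x)-u(z)\big)\le-r\,\mathcal E(x,z). \tag{6}
$$

## 3 Convergence Rates

**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) Let $m>0$ and $c=2\sqrt{m\mu}$. Every solution of (2) satisfies*
$$f(X(t))\le C\exp\Big(-\frac{ct}{5m}\Big)\qquad(t\ge0),$$
*where $C$ depends on the initial position and velocity. If $\dot X(0)=0$, one can take $C=4f(X(0))$.*

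*(ii) Suppose Assumption 2 also holds. Let $0<\eta\le1/L$, $q=\sqrt{\mu\eta}$ and $\alpha=\frac{1-q}{1+q}$. The iterates (1) satisfy*
$$f(x_k)\le4f(x_0)\Big(1-\frac25q\Big)^k\qquad(k\ge0).$$

With $\eta=1/L$, this gives both bounds in (3).

### 3.1 Convergence Analysis in Continuous Time

*Proof of (i).* Take $r=c/(5m)$ and $b=4r$. Then $K=\frac{64}{25}\mu\le3\mu$, so (5) holds. By (4) and (F1),

$$
\begin{aligned}
\frac{d}{dt}\mathcal E(X,Z)
&=b\,\langle\nabla f(X),PZ-X\rangle+rK\,\langle\nabla u(Z),X-Z\rangle\\
&\le-bf(X)+rK\big(u(X)-u(Z)\big)\\
&\le-r\,\mathcal E(X,Z).
\end{aligned}
$$

The first inequality is the convexity of $f$ and of $u$, with $f(PZ)=0$. The second is (6). Hence $f(X(t))\le e^{-rt}\mathcal E(X(0),Z(0))$. If the particle starts at rest, then $Z(0)=X(0)$ and the initial energy is at most $4f(X(0))$. ∎

### 3.2 Convergence Analysis in Discrete Time

*Proof of (ii).* Factor the momentum as $\alpha=(1-b)(1-r)$, with $b\in(0,1]$ and $r\in[0,1]$ chosen below, and put $K=b^2/\eta$. Define $z_k$ and $\bar z_k$ by

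$$
x_k=(1-b)x_{k-1}+bz_k,\qquad \bar z_k=(1-r)z_k+rx_k .
$$

Then $z_0=x_0$. Also $b(\bar z_k-x_k)=\alpha(x_k-x_{k-1})$, so $y_k=(1-b)x_k+b\bar z_k$.

Apply (F2) with $w=(1-b)x_k+bP\bar z_k$. For this choice,

$$
x_{k+1}-w=b(z_{k+1}-P\bar z_k),\qquad y_k-w=b(\bar z_k-P\bar z_k).
$$

Since $u(z_{k+1})\le\frac12\|z_{k+1}-P\bar z_k\|^2$, we obtain

$$
\begin{aligned}
\mathcal E(x_{k+1},z_{k+1})&\le f(w)+Ku(\bar z_k)\\
&\le(1-b)f(x_k)+K\big((1-r)u(z_k)+ru(x_k)\big).
\end{aligned} \tag{7}
$$

The second step is again the convexity of $f$ and of $u$. Under (5), inequality (6) bounds the last line by $(1-r)\mathcal E(x_k,z_k)$. Therefore

$$
f(x_k)\le(1+K/\mu)(1-r)^kf(x_0). \tag{8}
$$

Now take $r=\frac25q$. The factorization forces $b=sq$ and $K=s^2\mu$, where

$$
s=\frac{8-2q}{5+3q-2q^2}.
$$

For $0<q\le1$, the numerator lies in $[6,8]$ and the denominator in $[5,8]$. Thus $\frac34\le s\le\frac85$, and $b\le1$ because $\alpha\ge0$. Condition (5) reads $(2s-1)(s-2)\le0$, which holds. Finally, $1+K/\mu=1+s^2\le4$. ∎

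## 4 Discussions

**Friction as restart.** Restarting sets the velocity to zero, which moves $Z$ to $X$. By (4), the share $r$ of the friction makes the same move gradually. Fu and Wibisono (2025) study the related process in which the velocity is reset at random times. This view explains (5). The share $b$ removes energy at rate at least $bf(X)$. The share $r$ trades the current energy for that of a particle at rest, which is at most $(1+K/\mu)f(X)$. Condition (5) says that the first effect pays for the second.

**Other choices of momentum.** Bound (8) holds for every factorization satisfying (5). Taking $b=q$ and $r=q/2$ gives
$$f(x_k)\le2(1-q/2)^kf(x_0)\qquad\text{for }\alpha=(1-q)(1-q/2).$$
Aujol et al. (2024, Corollary 1) approach the constants $2$ and $\frac12$ as $q\to0$. Here they hold for all $q\le1$.

**Recovering the closest earlier bound.** Let $q^2\le\frac13$, $b=q/\sqrt3$ and $r=\frac{2b}{3(1-b)}$. Then $\alpha=1-\frac{5q}{3\sqrt3}$, $K=\mu/3$ and $\frac23b\le r\le b$. By QG, the last line of (7) is at most $(1-\frac23b)\mathcal E(x_k,z_k)$, so
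$$f(x_k)\le\tfrac43\Big(1-\tfrac{2q}{3\sqrt3}\Big)^kf(x_0).$$
This is exactly the function-value bound of Aujol et al. (2024, Theorem 1).

## Appendix A: A Review of the Standard Facts

### A.1 The Squared Distance (F1)

The set $S$ is closed and convex. Put $n=z-Pz$, so that $\langle n,Px-Pz\rangle\le0$ for all $x$. Then

$$
\begin{aligned}
u(x)&\ge\langle n,x-Px\rangle-\tfrac12\|n\|^2\ge\langle n,x-Pz\rangle-\tfrac12\|n\|^2=u(z)+\langle n,x-z\rangle,\\
u(x)&\le\tfrac12\|x-Pz\|^2=u(z)+\langle n,x-z\rangle+\tfrac12\|x-z\|^2 .
\end{aligned}
$$

The first line gives convexity, and the two together give $\nabla u(z)=n$. ∎

### A.2 The Gradient Step (F2)

Put $g=\nabla f(y)$. Smoothness and then convexity give

$$
f(x^+)\le f(y)-\tfrac\eta2\|g\|^2\le f(w)+\langle g,y-w\rangle-\tfrac\eta2\|g\|^2 .
$$

The last two terms sum to $\frac1{2\eta}\big(\|y-w\|^2-\|x^+-w\|^2\big)$. ∎

### A.3 PŁ Implies QG

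This implication is known (Karimi et al., 2016), and the following Ekeland-type argument is standard. Suppose $\|\nabla f\|^2\ge2\mu f$. Fix $x$ and $0<\theta<\sqrt{\mu/2}$, and let $y$ minimize the continuous coercive function $\sqrt{f(\cdot)}+\theta\|\cdot-x\|$.

If $f(y)>0$, minimality gives $\|\nabla\sqrt f(y)\|\le\theta$, whereas PŁ gives $\|\nabla\sqrt f(y)\|\ge\sqrt{\mu/2}$. Hence $y\in S$. Comparing the values at $y$ and $x$ yields $\theta\operatorname{dist}(x,S)\le\sqrt{f(x)}$. Letting $\theta\uparrow\sqrt{\mu/2}$ gives $f(x)\ge\mu u(x)$. ∎

## Appendix B: Extensions to Composite and Coordinate Methods

### B.1 Nonsmooth Composite Optimization

Let $f=g+h$, where $g$ is convex and $L$-smooth and $h$ is proper, closed and convex. For $0<\eta\le1/L$, the inequality in (F2) holds with $x^+=\operatorname{prox}_{\eta h}(y-\eta\nabla g(y))$ (Beck and Teboulle, 2009, Lemma 2.3). Section 3.2 uses the gradient step only through (F2). Under Assumption 1, Theorem 1(ii) and the bounds in Section 4 therefore hold for proximal NAG, provided $f(x_0)<\infty$ and $\mu\eta\le1$.

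### B.2 Randomized Coordinate Methods

Yang et al. also transfer (3) formally to an accelerated coordinate method. We prove a rate of that form for a three-sequence method in the style of Nesterov (2012). It differs from the two-sequence recursion in their appendix.

Suppose Assumption 1 holds and each $\nabla_jf$ is $L_{\max}$-Lipschitz in coordinate $j$, with $\mu\le dL_{\max}$. Set

$$
\eta=1/L_{\max},\qquad b=\sqrt{\mu\eta}/d,\qquad r=b/2,\qquad K=d^2b^2/\eta=\mu,
$$

so that (5) holds. Start from $z_0=x_0$. At step $k$, put $\bar z_k=(1-r)z_k+rx_k$, $y_k=(1-b)x_k+b\bar z_k$ and $g=\nabla f(y_k)$. Draw $j$ uniformly, independently of the past, and update

$$
x_{k+1}=y_k-\eta g_je_j,\qquad z_{k+1}=\bar z_k-\frac{\eta}{db}g_je_j .
$$

Let $w=(1-b)x_k+bP\bar z_k$. Averaging over $j$ gives

$$
\begin{aligned}
\mathbb E_j\,f(x_{k+1})&\le f(y_k)-\tfrac{\eta}{2d}\|g\|^2,\\
K\,\mathbb E_j\,u(z_{k+1})&\le\tfrac K2\,\mathbb E_j\|z_{k+1}-P\bar z_k\|^2=Ku(\bar z_k)+\langle g,w-y_k\rangle+\tfrac{\eta}{2d}\|g\|^2 .
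\end{aligned}
$$

By convexity, the sum is at most $f(w)+Ku(\bar z_k)$. Thus (7) holds in conditional expectation, and the argument leading to (8) gives

$$
\mathbb E f(x_k)\le2f(x_0)\Big(1-\frac1{2d}\sqrt{\frac{\mu}{L_{\max}}}\Big)^k .\qquad∎
$$
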